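\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Global convergence of birth-death dynamics:\\ a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks can be trained by combining gradient descent with the killing and cloning of neurons. The main theorem of Rotskoff, Jelassi, Bruna and Vanden-Eijnden asserts that, if the resulting mean-field dynamics starts with full support and converges, then its limit is a global minimizer. We show that this statement is false as printed, even on a torus. Its original proof relies on properties that do not follow from the hypotheses, chiefly the existence of a regular level of the limiting potential. With those properties made explicit, we prove the theorem in about ten lines from Fatou's lemma. The proof uses no energy dissipation identity, no stationarity of the limit and no boundary flux. For smooth data on a closed manifold, it requires no additional hypothesis.
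\end{abstract}

\section{Introduction}

The parameters of a wide single-layer neural network are conveniently described by a probability measure. The loss is then a convex quadratic energy, and gradient descent becomes a transport equation~\cite{CB,MMN,RV}. This equation has many fixed points that are not minimizers.

Rotskoff, Jelassi, Bruna and Vanden-Eijnden~\cite{RJBV} added a birth-death term, which moves mass from places where the potential is above average to places where it is below average. Their main result, Theorem~4.5 of~\cite{RJBV}, states that for $C^2$ data every convergent solution with fully supported initial condition converges to a global minimizer.

In this work we give a simpler proof of that theorem. We do not prove it exactly as printed, because the printed statement is false. We prove it under Assumptions~\ref{as:level} and~\ref{as:open} below. Both are asserted and used in the original proof \cite[Appendix~D]{RJBV}, so our proof covers every case in which the original one is valid. The separate results of~\cite{RJBV} on rates and fluctuations are not considered here.

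The contributions are as follows.

{\bf A short proof of global convergence ---}
Each characteristic carries a weight, and the weights have mean one. If the limit were not optimal, they would tend to infinity on a set of positive measure (Section~\ref{sec:proof}).

{\bf Cases where the level condition can be dropped ---}
These include smooth data on closed manifolds, and $C^2$ data on closed curves and surfaces. They also include smooth networks with a linear output weight, whose potentials have no nonempty compact sublevel set (Section~\ref{sec:cases}).

{\bf Counterexamples to the printed statement ---}
For every finite $m$ we construct $C^m$ data on a torus and a fully supported solution that converges to a non-minimizer. A polynomial example shows a second failure on open manifolds (Section~\ref{sec:counter}). The convergence proof does not depend on these examples.

\section{Related Works}

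The idea that a regular sublevel set of the limiting potential traps particles is due to Chizat and Bach~\cite{CB}, and our proof rests on it too. The proof in~\cite{RJBV} has two halves. The first establishes the energy dissipation identity and passes to the limit in it, to show that the limiting potential is constant on the support of the limit. The second differentiates the mass of a sublevel set, introduces a measure on its boundary to express the flux, and estimates the remaining terms.

The simplest earlier proof that we know is that of Chizat \cite[Theorem~2.2 and Appendix~C.2]{C}. It concerns the unnormalized dynamics on a closed manifold, with enough derivatives for the Morse--Sard theorem. It too treats the boundary of a sublevel set as a submanifold and derives a differential inequality for the enclosed mass, to which Gr\"onwall's lemma is applied. Petit, Poon and Peyr\'e \cite[Theorem~2]{PPP} argue along characteristics, as we do, but for the flow without birth-death, where the diverging quantity is a second moment.

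Our simplification keeps the trap and removes the rest. The first half of the proof in~\cite{RJBV} is not needed, since a single inequality certifies optimality. The analysis of the enclosed mass is replaced by Fatou's lemma, so that no measure is ever differentiated in time.

Regular values are assumed in~\cite{CB,W,PPP}, where the assumption is regarded as technical. We know of no earlier example in which global convergence fails without it. Ours uses Whitney's function that is not constant on an arc of critical points~\cite{W35}, obtained from Assouad's embedding as in Haj{\l}asz~\cite{Haj}. That small perturbations of a gradient flow can travel uphill when the Morse--Sard property fails is known in topological dynamics; see~\cite{Hur}. The work here lies in making the birth-death dynamics generate such perturbations by itself.

\section{Mean-field Birth-death Dynamics}
\label{sec:setup}

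We use the setting of \cite[Assumptions~4.3 and~4.4]{RJBV}. For a probability measure $\mu$ on the parameter space $D$, the energy and the potential are
\begin{equation}
\mathcal E[\mu]=\int F\,d\mu+\tfrac12\iint K\,d\mu\,d\mu,
\qquad
V(\theta,[\mu])=F(\theta)+\int K(\theta,\theta')\,\mu(d\theta').
\end{equation}

\begin{assumption}
\label{as:basic}
$D$ is a smooth $k$-dimensional Riemannian manifold without boundary. The functions $F$ and $K$ are $C^2$, the kernel $K$ is symmetric and positive semi-definite, and $\mathcal E$ is bounded below.
\end{assumption}

We call $D$ closed if it is compact. Otherwise, the integrals of $F$ and $K$ that occur are understood to converge absolutely. Write $V_t=V(\cdot,[\mu_t])$ and $\bar V_t=\int V_t\,d\mu_t$, and define $V_*$ and $\bar V_*$ from $\mu_*$ in the same way. For $\alpha>0$ the dynamics is
\begin{equation}
\label{eq:pde}
\partial_t\mu_t=\nabla\cdot(\mu_t\nabla V_t)-\alpha(V_t-\bar V_t)\mu_t .
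\end{equation}
As in~\cite{RJBV}, a \emph{solution} is a family of probability measures given for all $t\ge0$ by the formula of characteristics,
\begin{equation}
\label{eq:char}
\int\phi\,d\mu_t=\int\phi(\Theta_t(\theta))\,w_t(\theta)\,\mu_0(d\theta),
\qquad
\dot\Theta_t=-\nabla V_t(\Theta_t),\quad \Theta_0(\theta)=\theta,
\end{equation}
for bounded test functions $\phi$. The weights are
\begin{equation}
\label{eq:weight}
w_t(\theta)=\exp\Big(\alpha\int_0^t\big(\bar V_s-V_s(\Theta_s(\theta))\big)\,ds\Big),
\qquad\text{and}\qquad \int w_t\,d\mu_0=1 .
\end{equation}

\section{Convergence to Global Minimizers}

\subsection{General Case}
\label{sec:proof}

Suppose that $\mu_t\rightharpoonup\mu_*$. We first record the properties that \cite[Appendix~D]{RJBV} uses beyond its stated hypotheses.

\begin{assumption}
\label{as:level}
If $\inf V_*<\bar V_*$, there is a level $b\in(\inf V_*,\bar V_*)$ such that $\{V_*\le b\}$ is compact and $\nabla V_*\neq0$ on $\{V_*=b\}$.
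\end{assumption}

\begin{assumption}
\label{as:open}
(i) $\bar V_t\to\bar V_*$, and $V_t\to V_*$ in $C^1$ on compact sets. (ii) $\supp\mu_t=D$ for all $t\geq0$.
\end{assumption}

The set $\{V_*\le b\}$ is called $N_\delta$ in~\cite{RJBV}.

On a closed manifold, Assumption~\ref{as:open} holds automatically when $\supp\mu_0=D$. Indeed, $V_t$ and $\nabla V_t$ are equicontinuous and converge pointwise, hence uniformly, which gives (i). Also $\Theta_t$ is a homeomorphism of $D$ and $w_t>0$, which gives (ii). On any manifold, pointwise convergence of $V_t$ is enough in (i); see Appendix~\ref{app:pointwise}.

\begin{theorem}[Global Convergence]
\label{th:main}
Let $\mu_t$ be a solution of~\eqref{eq:pde} with $\supp\mu_0=D$ that converges weakly to a probability measure $\mu_*$. Under Assumptions~\ref{as:basic}, \ref{as:level} and~\ref{as:open}, $\mu_*$ is a global minimizer of $\mathcal E$.
\end{theorem}

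\noindent\textit{Proof:}
Suppose that $\inf V_*<\bar V_*$. Take $b$ from Assumption~\ref{as:level} and let $N=\{V_*<b\}$. On the compact set $\{V_*=b\}$ we have $\nabla V_*\cdot\nabla V_t\to|\nabla V_*|^2>0$ uniformly. Hence, from some time $T$ on,
\[
\frac{d}{dt}V_*(\Theta_t)=-(\nabla V_*\cdot\nabla V_t)(\Theta_t)<0
\qquad\text{whenever } V_*(\Theta_t)=b .
\]
The characteristics that are in $N$ at time $T$ therefore stay in $N$. Along each of them $\liminf_{t}(\bar V_t-V_t(\Theta_t))\ge\bar V_*-b>0$, so $w_t\to\infty$. Their starting points form a set of positive $\mu_0$-measure, because $\mu_T(N)>0$. By Fatou's lemma this contradicts $\int w_t\,d\mu_0=1$.

Thus $V_*\ge\bar V_*$ on $D$, and for every probability measure $\nu$,
\begin{equation}
\label{eq:convex}
\mathcal E[\nu]-\mathcal E[\mu_*]=\int(V_*-\bar V_*)\,d\nu+\tfrac12\iint K\,d(\nu-\mu_*)\,d(\nu-\mu_*)\ge0 .
\end{equation}
\hfill$\square$

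\subsection{Closed Manifolds and Neural Networks}
\label{sec:cases}

The Morse--Sard theorem~\cite{M} states that the critical values of a real $C^k$ function on a $k$-dimensional manifold have Lebesgue measure zero.

\begin{corollary}[Closed Manifolds]
\label{cor:closed}
Under Assumption~\ref{as:basic}, let $D$ be closed and let $F$ and $K$ be $C^k$, which is no restriction if $k\le2$. If $\supp\mu_0=D$ and $\mu_t\rightharpoonup\mu_*$, then $\mu_*$ is a global minimizer.
\end{corollary}

\noindent\textit{Proof:}
Assumption~\ref{as:open} is automatic, and Assumption~\ref{as:level} holds because $V_*$ is $C^k$. \hfill$\square$

\medskip

For a network whose neurons have the form $a\,\varphi(\cdot,y)$, the potential is linear in the output weight $a$. Its nonempty sublevel sets are not compact, but the same proof works with another set $N$.

\begin{proposition}[Linear Output Weights]
\label{prop:nn}
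Let $D=\RR\times M$ with $M$ closed, and suppose that $V_t(a,y)=a\hat V_t(y)$ and $V_*(a,y)=a\hat V_*(y)$, with $\hat V_*\in C^{\dim M}(M)$. Then Theorem~\ref{th:main} holds without Assumption~\ref{as:level}.
\end{proposition}

\noindent\textit{Proof:}
Suppose that $\min\hat V_*<0$. Choose a non-critical value $b\in(\min\hat V_*,0)$ and $R>0$ with $Rb/2<\bar V_*$, and let $N=\{a>R,\ \hat V_*(y)<b\}$. For large $t$ we have $\dot a=-\hat V_t(y)\ge-b/2>0$ on the closure of $N$, and $\frac{d}{dt}\hat V_*(y)=-a\nabla\hat V_*\cdot\nabla\hat V_t<0$ on the part of it where $\hat V_*=b$. So $N$ eventually retains its characteristics, and $V_t\le Rb/2$ on $N$. Fatou's lemma gives the same contradiction. Hence $\hat V_*\ge0$, and the reflection $a\mapsto-a$ gives $\hat V_*\le0$. Thus $V_*=0=\bar V_*$, and~\eqref{eq:convex} applies. \hfill$\square$

\subsection{Necessity of the Correction}
\label{sec:counter}

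In~\cite{RJBV} the regular level is deduced from the fact that $V_*$ is twice differentiable. The next result shows that no other argument can close this gap.

\begin{theorem}[Failure without a Regular Level]
\label{th:counter}
For every integer $m\ge2$ and every $\alpha>0$ there are a flat torus $D$, functions $F$ and $K$ of class $C^m$ satisfying Assumption~\ref{as:basic}, and a solution with $\supp\mu_0=D$ that converges weakly to a measure that does not minimize $\mathcal E$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. In the example, the bulk of the population jumps along a sequence of rest points. The small forces that it exerts carry every other particle uphill along an arc of critical points, before that particle has gained appreciable mass.

On open manifolds there is a second obstruction, established in Appendix~\ref{app:interval}.

\begin{proposition}[Failure through Loss of Support]
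\label{prop:interval}
Let $D=(-3,3)$, $K(\theta,\theta')=\theta^2\theta'^2$ and $F(\theta)=\eta\,\theta^2(\theta-1)(\theta-2)$, and let $\mu_0$ be uniform. For small $\eta>0$ we have $\mu_t\rightharpoonup\delta_0$, and Assumptions~\ref{as:basic}, \ref{as:level} and~\ref{as:open}(i) hold, but $\delta_0$ is not a minimizer.
\end{proposition}

\section{Conclusions}

Optimality of the limit of the birth-death dynamics follows from one trapping region and the conservation of mass. On a closed $k$-dimensional manifold the trapping region exists for $C^k$ data, and no finite order of smoothness suffices in all dimensions. The initial measure in Theorem~\ref{th:counter} is purely atomic, as the statement in~\cite{RJBV} permits. We do not know whether $C^2$ data suffice on a closed manifold when $\mu_0$ has a positive continuous density. As in~\cite{RJBV}, the convergence of $\mu_t$ is a hypothesis throughout.

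\appendix

\section{Pointwise Convergence of the Potential}
\label{app:pointwise}

The proof in~\cite{RJBV} lists among its preliminaries that $\bar V_t\to\bar V_*$ and that $V_t\to V_*$ pointwise. We check that these imply Assumption~\ref{as:open}(i).

Since $\bar V_t=\mathcal E[\mu_t]+\frac12\iint K\,d\mu_t\,d\mu_t$ and $\mathcal E$ is bounded below, we have $\iint K\,d\mu_t\,d\mu_t\le C$ for large $t$. Put $G_t=V_t-F$. By the Cauchy--Schwarz inequality, $(\int G_t\,d\sigma)^2\le C\iint K\,d\sigma\,d\sigma$ for every finitely supported signed measure $\sigma$. Apply this to difference quotients in a chart. With $K_i=\partial_{\theta_i}\partial_{\theta_i'}K$ we obtain
\[
|\partial_iG_t(\theta)|^2\le CK_i(\theta,\theta),\qquad
|\partial_iG_t(\theta)-\partial_iG_t(\theta')|^2\le C\big(K_i(\theta,\theta)-2K_i(\theta,\theta')+K_i(\theta',\theta')\big).
\]
The gradients are thus locally bounded and equicontinuous. By the Arzel\`a--Ascoli theorem, pointwise convergence of $G_t$ implies $C^1$ convergence on compact sets.

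\section{Proof of Theorem~\ref{th:counter}}
\label{app:counter}

We may assume that $m\ge5$. The kernel will be $K(\theta,\theta')=\Phi(\theta)\cdot\Phi(\theta')$ with $\Phi\in C^m(D;\RR^q)$. Then Assumption~\ref{as:basic} holds, and
\[
V_t=F+h_t\cdot\Phi,\qquad h_t=\int\Phi\,d\mu_t .
\]
Any continuous path $h$ bounded by $\max|\Phi|$ determines characteristics and normalized weights, and hence a new path $\int\Phi\,d\mu_t$. By Gr\"onwall's lemma, changing $(\mu_0,h)$ to $(\mu_0',h')$ changes the new path at time $t\le T$ by at most
\[
C_T\Big(\|\mu_0-\mu_0'\|_{TV}+\int_0^t|h_s-h_s'|\,ds\Big).
\]
Picard iteration therefore gives a unique solution for every $\mu_0$. Moreover, $\Theta_t$ and $w_t$ depend continuously on $\mu_0$ in total variation, uniformly on bounded time intervals.

\subsection{The Energy}

We use two classical results.
\begin{itemize}
\item Assouad's theorem~\cite{A} gives an integer $n$ and a curve $\gamma:[-1,1]\to[-\frac12,\frac12]^n$ such that $|\gamma(s)-\gamma(s')|^{m+1}$ lies between two positive multiples of $|s-s'|$.
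\item By Whitney's theorem~\cite{W34}, a function on a compact set $E\subset\RR^n$ that satisfies $|f(\xi)-f(\xi')|\le C|\xi-\xi'|^{m+1}$ has a $C^m$ extension to $\RR^n$ whose derivatives of orders $1,\dots,m$ vanish on $E$.
\end{itemize}
Together with Taylor's formula, they give $f\in C^m(\RR^n)$ with
\begin{equation}
\label{eq:whitney}
f(\gamma(s))=s,\qquad |\nabla f(\xi)|=o\big(\dist(\xi,\gamma)^{m-1}\big)\quad\text{as }\dist(\xi,\gamma)\to0 .
\end{equation}

Let $q=n+3$ and $D=(\RR/2\pi\mathbb Z)^k$ with $k=n+2+n(q+1)$. All our functions depend only on the cosines of the $k$ angles. We group these cosines as
\[
x=(\xi,u,z)\in[-1,1]^n\times[-1,1]\times[-1,1],\qquad y_0,\dots,y_q\in[-1,1]^n .
\]
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. With $L=3+\max_{[-1,1]^n}|f|$ and $x^\circ=(-1,\dots,-1)$, define
\begin{gather*}
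U=\chi(f(\xi))\,\chi(u),\qquad W(x)=L\big(U+\chi(z)(1-U)\big),\qquad A(x)=\big(\tfrac12|x|^2,-x\big)\in\RR^q,\\
F=W(x)+f(y_0),\qquad \Phi=A(x)-A(x^\circ)+\big(f(y_1),\dots,f(y_q)\big).
\end{gather*}
Call a point \emph{parked} if $z>\frac14$. At parked points $W=L$, and so $F\ge3$.

For $g\in[-1,1]$ and $v=(v^1,\dots,v^q)\in[-1,1]^q$, let $\theta(g,v)\in[0,\pi]^k$ be the point with $x=x^\circ$, $y_0=\gamma(g)$ and $y_i=\gamma(v^i)$. It depends continuously on $(g,v)$, and $F=g$ and $\Phi=v$ there. The gradients of $F$ and $\Phi$ on the torus vanish at this point, by~\eqref{eq:whitney} and because $\sin\pi=0$. It is therefore at rest under every solution.

Whenever the first component of $h_t$ is positive, write $h_t=\beta(t)\,(1,p(t))$. Along a characteristic,
\begin{equation}
\label{eq:x}
\dot x_i=-\beta(t)(1-x_i^2)\big(x_i-c_i(t)\big),\qquad c(t)=p(t)-\nabla_x W(x(t))/\beta(t).
\end{equation}
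A coordinate that starts in $(-1,1)$ stays there. We will repeatedly use the following fact about such a coordinate.
\begin{itemize}
\item[$(*)$] Let $I$ be a closed interval that meets $(-1,1)$. As long as $c_i(t)\in I$, the distance from $x_i$ to $I$ does not increase. If $c_i(t)\in I$ and $\beta(t)\ge\beta_0>0$ for all large $t$, this distance tends to zero.
\end{itemize}
Indeed, outside $I$ the coordinate moves monotonically toward $I$, so $1-x_i^2$ stays bounded away from zero.

\subsection{The Sequence of Rest Points}

Let $\Gamma$ be the path in $x$-space that runs straight from $(\gamma(-1),-\frac12,\frac12)$ to $(\gamma(-1),\frac12,\frac12)$, and then follows $(\gamma(s),\frac12,\frac12)$ for $-1\le s\le1$. Near its first part $U=0$, near its second part $U=\chi(f(\xi))$, and near its endpoint $U=1$.

For each $j\ge j_0$ put $r=2^{-j}$ and $\eps=r^{m-2}$. List $O(r^{-m-1})$ distinct points $p$ of $\Gamma$, beginning with its start and finishing with its endpoint, so that consecutive points are at distance at most $r$. The corresponding vectors $\eps(1,p)$ form \emph{block} $j$. Concatenate the blocks into one sequence $v_\ell=\eps_\ell(1,p_\ell)$, $\ell\ge1$, with scales $r_\ell$, and set
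\[
\rho_\ell=2\max_{i\ge\ell}|v_i|,\qquad g_\ell=2\sum_{i\ge\ell}\rho_i\,|v_i-v_{i+1}| .
\]
A block, together with the step to the next block, contributes $O(\eps^2r^{-m})=O(r^{m-4})$ to this sum. Since $m\ge5$, the sum converges and $g_\ell$ decreases strictly to $0$.

Let $\|x\|$ be the largest absolute value of the $(\xi,u)$-components of $x$. Fix $j_0\ge3$ so large that $g_1$, $\rho_1$ and $\rho_1\max|\Phi|$ are at most $1$, and that in every block:
\begin{itemize}
\item[(a)] $\|\nabla_x W\|\le\eps r/2$ within $\|\cdot\|$-distance $6r$ of $\Gamma$;
\item[(b)] $U=1$ within $\|\cdot\|$-distance $6r$ of the endpoint of $\Gamma$.
\end{itemize}
Property (a) can be arranged by~\eqref{eq:whitney}, because $\eps r=r^{m-1}$.

Put $\theta_\ell=\theta(g_\ell,v_\ell)$, so that $V_t(\theta_\ell)=g_\ell+h_t\cdot v_\ell$. If $|h_t|\le\rho_\ell$, then every parked point $\theta$ satisfies
\begin{equation}
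\label{eq:order}
V_t(\theta)\ge2\ge V_t(\theta_1)\ge\dots\ge V_t(\theta_\ell)\ge V_t(\theta_{\ell+1})+\rho_\ell|v_\ell-v_{\ell+1}| .
\end{equation}

Call a finitely supported initial measure \emph{$\ell$-good} if it has the following two properties. Its atoms are $\theta_1,\dots,\theta_\ell$ and possibly further points, whose characteristics are parked at all large times. Its solution satisfies $\mu_t(\{\theta_\ell\})\to1$. For example, $\delta_{\theta_1}$ is $1$-good.

\begin{lemma}
\label{lem:step}
Let $\nu$ be $\ell$-good. Let $Z$ be empty, or consist of one point whose characteristic under the solution from $\nu$ is parked at all large times. Let $\sigma$ be the uniform measure on $\{\theta_{\ell+1}\}\cup Z$. For every large $T$, and then every small $s>0$, the measure $(1-s)\nu+s\sigma$ is $(\ell+1)$-good, and for all $t\ge T$ its solution satisfies
\begin{equation}
\label{eq:step}
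\mu_t(\{\theta_\ell,\theta_{\ell+1}\})>1-1/\ell,\qquad
\beta(t)\ge\eps_{\ell+1}/2,\qquad
\dist\big(p(t),[p_\ell,p_{\ell+1}]\big)\le r_{\ell+1}.
\end{equation}
\end{lemma}

\noindent\textit{Proof:}
Let $R_t$ be the mass outside $\{\theta_\ell,\theta_{\ell+1}\}$ divided by the mass at $\theta_\ell$. The vector $h_t$ is within $2R_t\max|\Phi|$ of the segment $[v_\ell,v_{\ell+1}]$. So there is $\eta>0$ such that $R_t<\eta$ implies both~\eqref{eq:step} and $|h_t|\le\rho_\ell$.

Take $T$ large and then $s$ small. By continuous dependence, $R_T<\eta$, and all the further atoms, including the one from $Z$, are parked at time $T$.

As long as $R_t<\eta$, these atoms stay parked. Indeed, $\partial_zW=0$ at parked points, so $z$ moves toward the last component of $p(t)$, which is at least $\frac12-r_{\ell+1}>\frac14$. By~\eqref{eq:weight} and~\eqref{eq:order}, $R_t$ is then nonincreasing. Hence $R_t<\eta$ for all $t\ge T$.

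Finally, the last inequality in~\eqref{eq:order} makes $\mu_t(\{\theta_\ell\})/\mu_t(\{\theta_{\ell+1}\})$ decay exponentially. Since $R_t$ is bounded, $\mu_t(\{\theta_{\ell+1}\})\to1$. \hfill$\square$

\subsection{The Initial Measure}

Choose a dense sequence $(\zeta_j)_{j\ge j_0}$ in $D$ whose $x$-coordinates lie in $(-1,1)^{n+2}$. Starting from $\nu_1=\delta_{\theta_1}$, we obtain $\nu_{\ell+1}$ from $\nu_\ell$ by Lemma~\ref{lem:step}, with parameters $T_\ell$ and $s_\ell$. We take $Z=\{\zeta_j\}$ when $\ell$ is the last index of block $j$, and $Z=\emptyset$ otherwise.

To justify this choice of $Z$, we arrange that for each $\ell$ in block $j$, the characteristic from $\zeta_j$ under the solution from $\nu_\ell$ satisfies
\begin{equation}
\label{eq:follow}
\limsup_{t\to\infty}\|x(t)-p_\ell\|\le3r,\qquad r=2^{-j}.
\end{equation}
Note that under this solution $h_t\to v_\ell$, so $\beta(t)\to\eps_\ell$ and $p(t)\to p_\ell$.

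\textit{First index of the block.} Here $p_\ell$ is the start of $\Gamma$. Since $\partial_uW\ge0$, fact $(*)$ gives $\limsup u(t)\le-\frac12$. Where $u<-\frac14$, the $(\xi,u)$-derivatives of $W$ vanish. A second use of $(*)$ gives $\|x(t)-p_\ell\|\to0$.

\textit{From $\ell$ to $\ell+1$ within the block.} Take $T_\ell$ large and then $s_\ell$ small, so that $\|x(T_\ell)-p_\ell\|<4r$ under the new solution. Then $\|x(T_\ell)-p_{\ell+1}\|<5r$. For $t\ge T_\ell$, as long as $\|x(t)-p_{\ell+1}\|\le6r$, property (a) and~\eqref{eq:step} give $\|c(t)-p_{\ell+1}\|\le3r$. By $(*)$ the characteristic stays within $5r$ of $p_{\ell+1}$, and~\eqref{eq:follow} holds for $\ell+1$.

\textit{Last index of the block.} By~\eqref{eq:follow} and (b), eventually $U=1$ along the characteristic, so $\partial_zW=L\chi'(z)(1-U)=0$. By $(*)$, $z(t)\to\frac12$. The characteristic is therefore parked at all large times, and $Z=\{\zeta_j\}$ is allowed.

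\medskip

We also require that $T_\ell\ge T_{\ell-1}+1$, with $T_0=0$, and that $s_\ell\le2^{-\ell}$. Finally, we take $s_\ell$ so small that the inequalities
\begin{equation}
\label{eq:keep}
\mu_t(\{\theta_i,\theta_{i+1}\})>1-1/i\qquad\text{for } t\in[T_i,T_{i+1}]
\end{equation}
with $i<\ell$ remain true for the solution from $\nu_{\ell+1}$. This is possible because they hold for $\nu_\ell$, by induction and~\eqref{eq:step}, and they are strict inequalities on compact time intervals.

The measures $\nu_\ell$ converge in total variation to a probability measure $\mu_0$. Since $\prod_\ell(1-s_\ell)>0$, every $\zeta_j$ is an atom of $\mu_0$, so $\supp\mu_0=D$. By continuous dependence, the solution from $\mu_0$ satisfies~\eqref{eq:keep} for every $i$, with $\ge$ in place of $>$. As $\theta_i\to\theta(0,0)$, it follows that $\mu_t\rightharpoonup\delta_{\theta(0,0)}$. This limit has energy $0$, whereas $\delta_{\theta(-1,0)}$ has energy $-1$. \hfill$\square$

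\section{Proof of Proposition~\ref{prop:interval}}
\label{app:interval}

Here $V_t=F+h_t\theta^2$ with $h_t=\int\theta^2\,d\mu_t\ge0$. For $\eta\ge0$ the velocity does not point outward at $\pm3$. The Picard iteration of Appendix~\ref{app:counter} therefore gives a global solution, which depends continuously on $\eta$ on bounded time intervals.

First let $\eta=0$ and $H_t=\int_0^th_s\,ds$. Then $\Theta_t(\theta)=e^{-2H_t}\theta$ and
\[
\int_0^tV_s(\Theta_s(\theta))\,ds=\tfrac14\theta^2\big(1-e^{-4H_t}\big)\in\big[0,\tfrac94\big].
\]
Hence $w_t\ge e^{-9\alpha/4}$ and $\dot H_t\ge3e^{-9\alpha/4}e^{-4H_t}$, so $H_t\to\infty$. At some time $T$, all characteristics therefore lie in $[-\frac14,\frac14]$.

For small $\eta>0$, they all lie in $[-\frac12,\frac12]$ at time $T$. On that interval
\[
\theta V_t'(\theta)\ge\eta\,\theta^2(4\theta^2-9\theta+4)\ge\eta\,\theta^2/2,
\]
so they converge to $0$ uniformly. Thus $\mu_t\rightharpoonup\delta_0$, and Assumption~\ref{as:open}(i) holds with $V_*=F$ and $\bar V_*=0$. The polynomial $F$ is negative exactly on $(1,2)$, so Assumption~\ref{as:level} holds as well. However,
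\[
\mathcal E[(1-s)\delta_0+s\delta_{3/2}]=sF(3/2)+O(s^2)<0=\mathcal E[\delta_0]
\]
for small $s>0$. \hfill$\square$

\end{document}
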